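\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assm}[definition]{Assumption}
\newtheorem{lem}[definition]{Lemma}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\an}[1]{\langle #1\rangle}

\title{Warm starts and recurrence:\\ A short proof of polynomial bounds for the\\ Reweighted Annealed Leap-Point Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal distributions are hard to sample in general, but a warm start point for each mode can make the problem tractable. Lee and Santana-Gijzen proved that their Reweighted Annealed Leap-Point Sampler (Re-ALPS) then succeeds in polynomial time. We give a self-contained proof of their theorem in four short lemmas, for the same algorithm and with no additional hypotheses. In particular, the local dynamics need not be reversible. The proof rests on the fact that time averages are nearly constant across the well-mixing components of the stationary distribution. For the density of a sample, a one-line recurrence inequality shows that this constant is at least $1/2$. Applying the same fact to a test function gives an upper bound. Together these show that every estimate made by the algorithm is correct up to one fixed factor, so errors do not accumulate along the temperature ladder.
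\end{abstract}

\tableofcontents

\section{Introduction}
Many computations in statistics require samples from a density $\pi\propto e^{-V}$ with an unknown normalizing constant. When $\pi$ has several modes, a local Markov chain can stay in one of them for an exponentially long time. Simulated tempering \cite{MP92} tries to connect the modes through a ladder of auxiliary distributions, and fails if some mode has negligible mass on some rung.

The Annealed Leap-Point Sampler (ALPS) \cite{TMR21,RRT22} uses known mode locations. It cools the target until the modes are narrow peaks, and then teleports between them. Lee and Santana-Gijzen \cite{LS25} introduced a variant, Re-ALPS, which tilts $\pi$ towards the given points and learns the weight of each tilt by Monte Carlo. Their main theorem is a polynomial bound in total variation, with no assumption that the modes are close to Gaussian.

The difficulty is that tilting creates cross terms, in which one component of $\pi$ is tilted towards the point belonging to another. Nothing is assumed about mixing in these terms. The process may therefore be far from stationary when it is stopped, and yet its samples must determine the next weights. The proof in \cite{LS25}, which to our knowledge is the only one available, takes more than twenty lemmas and theorems. It combines a decomposition theorem, canonical paths for a projected chain, an occupation-time bound proved by a random time change, and separate analyses of three estimators.

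We shorten the argument in three ways. First, the occupation-time bound is replaced by Jensen's inequality for an ergodic average (Lemma~\ref{l:return}). Second, the three estimators are cases of one estimator, whose bias we bound by a factor that does not involve the current weights (Lemma~\ref{l:est}). The induction over levels then has no constants to propagate. Third, we only need to compare the means of a function on different components, so the triangle inequality replaces the projected chain (Lemma~\ref{l:chain}). Apart from textbook facts about Markov semigroups, everything we use is proved below.

\subsection{Earlier work, by kind of advice}
We follow the classification in \cite{LS25}, which has a fuller survey.

\paragraph{No advice.} Tempering is efficient for mixtures of translates of a strongly log-concave density \cite{GLR18,Zho25}. It can be exponentially slow for two Gaussians of unequal variance \cite{WSH09}.

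\paragraph{Strong advice.} If samples from the target are available, one can start a local chain from their empirical distribution \cite{KV23,KLV25}.

\paragraph{Weak advice.} Warm start points \cite{TMR21,RRT22,LS25} lie between these extremes. So do collective variables, for which non-asymptotic guarantees were recently given in \cite{LSW26}.

\paragraph{Theoretical tools.} The plan of proving convergence only on the good components, and passing to the next level by a $\chi^2$ change of measure, is from \cite{LS25}. Comparing component means through their overlap is the mechanism behind decomposition theorems \cite{MR02,GLR18}; see also \cite[Appendix C]{KV23} and the recent extension \cite{Qin26}. Lemma~\ref{l:chain} is a stripped-down form of that argument. That a process stopped at a random time has small energy underlies \cite{BCE+22,LMR+24} and \cite[Lemma C.1]{LS25}. Lemma~\ref{l:return} is the classical second-moment argument for Khintchine's recurrence theorem \cite{Khi35}; see \cite{Lei02} for sharp finite-time bounds. Our contribution is to use recurrence, together with time averages in both the forward and backward directions, to control the whole reweighting scheme.

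\subsection{Problem statement and assumptions}
\begin{problem}
Given points $x_1,\dots,x_M\in\Omega$ and query access to a density $\pi$ on $\Omega$ up to normalization, output a sample whose law is within $\epsilon$ of $\pi$ in total variation.
\end{problem}

Fix tilting functions $q_\beta\ge0$ with $q_0\equiv1$ and a schedule $\beta_1>\dots>\beta_L=0$. Write $q_{i,k}(x)=q_{\beta_i}(x-x_k)$. To each distribution $\mu$ on $\Omega$ is associated a Markov process, such as Langevin diffusion, that leaves $\mu$ invariant. Its generator on $L^2(\mu)$ is $\sL_\mu$, and its Dirichlet form is $\sE_\mu(f)=-\an{f,\sL_\mu f}_\mu\ge0$. The following is \cite[Assumption 1.1]{LS25}, restricted to the schedule, with $c=c_{tilt}$.

\begin{assm}\label{a:target}\hfill
\begin{enumerate}
\item (Mixture) $\pi=\sum_{k=1}^M\alpha_k\pi_k$ for distributions $\pi_k$ and weights $\alpha_k\ge0$.
\item (Warm starts) The integrals $Z_{i,k}=\int\alpha_k\pi_kq_{i,k}$ and $\bar Z_{i,k}=\int\pi q_{i,k}$ satisfy $Z_{i,k}\ge c\bar Z_{i,k}$.
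\item (Local mixing) Each \emph{good component} $\pi_{i,k}=\alpha_k\pi_kq_{i,k}/Z_{i,k}$ satisfies $\Var_{\pi_{i,k}}(f)\le\CP\,\sE_{\pi_{i,k}}(f)$.
\item (Decomposition) For every mixture $\mu=\sum_jt_j\mu_j$ and every $f$ in the domain of $\sL_\mu$, we have $\sE_\mu(f)\ge\sum_jt_j\sE_{\mu_j}(f)$.
\end{enumerate}
\end{assm}
The algorithm does not know the $\alpha_k$ or the $\pi_k$.

\subsection{Organization of paper}
Section~\ref{s:alg} describes the algorithm, and Section~\ref{s:main} states the theorem and outlines its proof. Appendices~\ref{s:process}--\ref{s:est} analyze the process with fixed weights. Appendix~\ref{s:proof} deduces the theorem.

\subsection{Notation}
We identify measures with their densities, and write $\mu(f)=\int f\,d\mu$ and $\|f\|_\mu^2=\mu(f^2)$. The minimum of two measures is $\mu\wedge\mu'$, and $g_\#\mu$ is a pushforward. For a function $f$ on $\Omega\times[l]$, put $f_i=f(\cdot,i)$. The normalized tilts of the whole target are $\mu_{i,k}=\pi q_{i,k}/\bar Z_{i,k}$. By Assumption~\ref{a:target}(1,2),
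\begin{equation}\label{e:tilt}
c\bar Z_{i,k}\le Z_{i,k}\le\bar Z_{i,k},\qquad \mu_{i,k}\ge c\,\pi_{i,k}.
\end{equation}

\section{The Reweighted ALPS Algorithm}\label{s:alg}
This section restates Algorithms 1--3 of \cite{LS25}, with rates $\gamma=\lambda=1$ as in their theorem.

\subsection{Weights \& Balance}
A \emph{ladder} with $l\le L$ levels is a choice of positive weights $r_i$ and $w_{i,k}$ for $i\in[l]$, $k\in[M]$. It determines
\[
\tilde p_i=\pi\sum_kw_{i,k}q_{i,k},\qquad Z_i=\int\tilde p_i,\qquad p_i=\frac{\tilde p_i}{Z_i},\qquad Z=\sum_{i\le l}r_iZ_i,\qquad \omega_i=\frac{r_iZ_i}{Z},
\]
and a distribution $p$ on $\Omega\times[l]$ given by
\begin{equation}\label{e:p}
p(\cdot,i)=\frac{r_i\tilde p_i}{Z}=\omega_ip_i=\sum_kb_{i,k}\,\mu_{i,k},\qquad b_{i,k}=\omega_i\cdot\frac{w_{i,k}\bar Z_{i,k}}{Z_i}.
\end{equation}
The $b_{i,k}$ sum to $1$. We measure balance by a single number.

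\begin{definition}
A ladder is \textbf{$a$-balanced} if $c\,b_{i,k}\ge a$ for all $i\in[l]$ and $k\in[M]$.
\end{definition}

\subsection{Tempering and Teleportation}
We are given bijections $g_{jk}$ of $\Omega$ with $g_{jj}=\mathrm{id}$ and $g_{kj}=g_{jk}^{-1}$, for example $g_{jk}(x)=x-x_j+x_k$. The ALPS process on a ladder has three kinds of moves.
\begin{enumerate}
\item On level $i$, the position $x$ evolves with generator $\sL_{p_i}$.
\item For each $i'=i\pm1$ in $[l]$, the state $(x,i)$ jumps to $(x,i')$ at rate $\frac12\min\{1,\,p(x,i')/p(x,i)\}$.
\item For each $(j,k)\in[M]^2$, the state $(x,1)$ leaps to $(g_{jk}(x),1)$ at rate $\frac1M\min\{1,\,(g_{jk}^{-1})_\#p_1(x)/p_1(x)\}$.
\end{enumerate}
A \emph{run} starts this process from a distribution $\nu_0$ and returns its state at an independent uniform time in $[0,T]$. A \emph{batch} consists of the results $(X_n,I_n)$ of $N$ fresh independent runs. Given a batch, a function $u\ge0$ on $\Omega$ and a level $i$, set
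\begin{equation}\label{e:S}
S(u,i)=\frac1N\sum_{n=1}^N\frac{u(X_n)}{r_i\tilde p_i(X_n)}\,\mathbf 1\{I_n=i\}.
\end{equation}

\subsection{Main Algorithm}
Start with one level, with $r_1=1$ and input weights $w_{1,k}$. For $l=1,\dots,L-1$, do the following.
\begin{description}
\item[Step 1.] Draw a batch on the $l$-level ladder. Set $w_{l+1,k}=1/S(\pi q_{l+1,k},l)$ for each $k$.
\item[Step 2.] Draw another batch on the $l$-level ladder. Set $r_{l+1}=1/S(\tilde p_{l+1},l)$.
\item[Step 3.] Draw a batch on the resulting $(l+1)$-level ladder. Replace each $r_i$ by $1/S(\tilde p_i,i)$, which is $r_i$ divided by the fraction of the batch on level $i$. Then multiply $r_1$ by $(l+1)C_2$.
\end{description}
Finally, make independent runs on the $L$-level ladder until one ends on level $L$, and output its position. Here $C_2\ge1$ is a parameter, which \cite{LS25} takes to be polynomial in $U/c$, with $U$ as below.

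\section{Main Result}\label{s:main}
The remaining hypotheses concern the schedule and the initialization.

\begin{assm}\label{a:ladder}
There are constants $K\ge2$ and $U,C_1\ge1$ such that the following hold for all $i<L$ and $j,k\in[M]$.
\begin{enumerate}
\item (Adjacent levels) $\chi^2(\pi_{i+1,k}\|\pi_{i,k})\le K-2$ and $\chi^2(\mu_{i+1,k}\|\mu_{i,k})\le K-2$.
\item (Coldest level) $\chi^2\big((g_{jk}^{-1})_\#\pi_{1,k}\,\|\,\pi_{1,j}\big)\le K-2$.
\item (Initial distribution) In every run, $\nu_0\le Up_0$, where $p_0$ is some probability mixture of the good components of the current ladder, each placed on its own level.
\item (Initial weights) $w_{1,j}Z_{1,j}\le C_1w_{1,k}Z_{1,k}$.
\end{enumerate}
\end{assm}

This is \cite[Assumption 3.1]{LS25} with $K=K_\chi$, except that part 3 is weaker. There, the mixture weights of $p_0$ must be proportional to $r_iw_{i,k}Z_{i,k}$. In our form, part 3 can be checked for a fixed $\nu_0$ on level 1 before any weight is learned.

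\begin{theorem}[{\cite[Theorem 3.2]{LS25}, with explicit bounds}]\label{t:main}
Suppose Assumptions~\ref{a:target} and~\ref{a:ladder} hold, and let $\epsilon,\delta\in(0,1)$. Put
\[
\kappa=\frac8c,\qquad a=\frac1{ML^2C_1C_2\kappa^6},
\]
and run Re-ALPS with any
\[
T\ge\frac{576\,L^2K^3U^2(\CP+2M)}{a^2\epsilon^2},\qquad N\ge\frac{\kappa^2KU\,L(L+M)}{a^2\delta}.
\]
With probability at least $1-\delta$, the learned weights are such that the law $\hat p$ of the output satisfies $\TV(\hat p,\pi)\le\epsilon$, and the final loop makes at most $4/a$ runs in expectation.
\end{theorem}

In \cite{LS25} one has $U\le\poly(1/c)$, $C_1\le8U^2/c^3$ and $C_2=\poly(U/c)$. The two thresholds are then
\[
\poly(\CP,M,L,1/c,K,1/\epsilon)\qquad\text{and}\qquad\poly(L,M,K,1/c,1/\delta),
\]
as stated there. Learning the weights takes $3(L-1)N$ runs, each of duration at most $T$.

\subsection{Proof Overview}
Let $h$ be the density, relative to $p$, of the result of a run on an $a$-balanced ladder.
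\begin{enumerate}
\item \textbf{Comparing components.} A function of small energy is close to a single constant on all the good components (Lemma~\ref{l:chain}).
\item \textbf{Averaging in time.} Time averages have small energy, so this applies to $h$ and to averaged test functions (Lemma~\ref{l:flat}). For $h$, the constant is at least $1/2$ (Lemma~\ref{l:return}).
\item \textbf{Bounding the estimator.} Good components carry a fraction $c$ of every tilt. It follows that $S(u,i)$ is likely to be within a factor $\kappa$ of $\frac1Z\int u$, whatever happens in the cross terms (Lemma~\ref{l:est}).
\item \textbf{Maintaining balance.} The number $a$ affects the cost of an estimate, but not the factor $\kappa$. So every ladder the algorithm builds is balanced with the same $a$.
\end{enumerate}

\section{Conclusion and Further Work}
The guarantee for Re-ALPS follows from one functional inequality, recurrence and Chebyshev's inequality. The proof also shows that the multiplication of $r_1$ in Step 3 can be omitted, since we use only that the multiplier lies in $[1,LC_2]$. We have not optimized the exponents. As in \cite{LS25}, the bounds are in continuous time, and the warm start condition pairs each point with one component. It would be useful to relax this pairing.

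\appendix

\section{The Continuous Time Process}\label{s:process}
In Appendices~\ref{s:process}--\ref{s:est} we assume the hypotheses of Theorem~\ref{t:main} and fix an $a$-balanced ladder with $l$ levels. By \eqref{e:tilt}, \eqref{e:p} and Assumption~\ref{a:ladder}(3),
\begin{equation}\label{e:dom}
\omega_ip_i\ge a\,\mu_{i,k},\qquad \omega_ip_i\ge a\,\pi_{i,k},\qquad \nu_0\le\frac Ua\,p.
\end{equation}

Let $P_t$ be the semigroup of the ALPS process on $L^2(p)$, and $\sL$ its generator. Inner products and adjoints are taken in $L^2(p)$. The jumps have bounded rates and are reversible for $p$, being Metropolis moves in which $g_{kj}$ undoes $g_{jk}$. So $p$ is stationary, and the energy $\sE(f)=-\an{f,\sL f}$ is the sum of the energies of the three kinds of moves:
\begin{equation}\label{e:form}
\begin{split}
\sE(f)={}&\sum_{i\le l}\omega_i\sE_{p_i}(f_i)+\frac12\sum_{i<l}\int(f_{i+1}-f_i)^2\,d(\omega_ip_i\wedge\omega_{i+1}p_{i+1})\\
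&+\frac{\omega_1}{2M}\sum_{j,k}\int(f_1\circ g_{jk}-f_1)^2\,d\big(p_1\wedge(g_{jk}^{-1})_\#p_1\big).
\end{split}
\end{equation}
Every term is nonnegative, and we will use only one term at a time.

\section{Comparing the Good Components}
\begin{lem}\label{l:chain}
Let $D=36L^2KU(\CP+2M)/a$. For $f$ in the domain of $\sL$ and all $i\in[l]$, $k\in[M]$,
\[
\|f_i-\nu_0(f)\|_{\pi_{i,k}}^2\le D\,\sE(f).
\]
\end{lem}
\begin{proof}
Put $m_{i,k}=\pi_{i,k}(f_i)$ and $\xi=\sqrt{(\CP+2M)\sE(f)/a}$.

\underline{One component.} By \eqref{e:dom}, $p_i$ is a mixture in which $\pi_{i,k}$ has weight $a/\omega_i$. Assumption~\ref{a:target}(4) gives $a\,\sE_{\pi_{i,k}}(f_i)\le\omega_i\sE_{p_i}(f_i)\le\sE(f)$, so the local Poincar\'e inequality yields
\begin{equation}\label{e:local}
\|f_i-m_{i,k}\|_{\pi_{i,k}}\le\xi.
\end{equation}

\underline{Two neighbors.} Join $(i,j)$ to $(i',k)$ by an edge in two cases: if $i'=i+1$ and $k=j$, when we put $g=\mathrm{id}$, and if $i=i'=1$, when we put $g=g_{jk}$. For such an edge, let
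\[
\phi=\pi_{i,j},\qquad\psi=(g^{-1})_\#\pi_{i',k},\qquad\rho=\phi\wedge\psi.
\]
Assumption~\ref{a:ladder}(1,2) says that $\chi^2(\psi\|\phi)\le K-2$. As in \cite[Lemma G.5]{LS25}, Cauchy--Schwarz then bounds the overlap:
\[
1=\Big(\int\psi\Big)^2\le\int\frac{\phi\psi}{\phi+\psi}\cdot\int\frac{\psi(\phi+\psi)}{\phi}\le\rho(\Omega)\cdot K.
\]
By \eqref{e:dom}, the term of \eqref{e:form} belonging to this edge is at least $\frac a{2M}\|f_{i'}\circ g-f_i\|_\rho^2$. Hence $\|f_{i'}\circ g-f_i\|_\rho\le\xi$. Since $\rho\le\pi_{i,j}$ and $g_\#\rho\le\pi_{i',k}$, the triangle inequality in $L^2(\rho)$ and \eqref{e:local} give
\[
\frac{|m_{i,j}-m_{i',k}|}{\sqrt K}\le\|m_{i,j}-f_i\|_\rho+\|f_i-f_{i'}\circ g\|_\rho+\|f_{i'}\circ g-m_{i',k}\|_\rho\le3\xi.
\]

\underline{All components.} Any two indices are connected through level 1 by at most $2L-1$ edges. So any two of the means differ by at most $(6L-3)\sqrt K\,\xi$. By Assumption~\ref{a:ladder}(3) and \eqref{e:local},
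\[
|\nu_0(f)-m_{i,k}|\le\|f-m_{i,k}\|_{\nu_0}\le\sqrt U\max_{i',j}\|f_{i'}-m_{i,k}\|_{\pi_{i',j}}\le(6L-2)\sqrt{KU}\,\xi.
\]
Adding \eqref{e:local} once more gives $\|f_i-\nu_0(f)\|_{\pi_{i,k}}\le6L\sqrt{KU}\,\xi$.
\end{proof}

\section{Local Convergence and Recurrence}
Let $\bar P=\frac1T\int_0^TP_t\,dt$ and $h_0=d\nu_0/dp$. The result of a run has density $h=\bar P^*h_0$ relative to $p$. By \eqref{e:dom} and the stationarity of $p$,
\begin{equation}\label{e:h}
\|h_0\|_p^2\le U/a,\qquad 0\le h\le U/a.
\end{equation}
Set $\eta=\epsilon/(4\sqrt K)$. The hypothesis on $T$ says exactly that $DKU/(aT)\le\eta^2$.

\begin{lem}[Time averages are nearly constant]\label{l:flat}
Let $s\ge0$ satisfy $\|s\|_p^2\le KU/a$, and let $f$ be either $\bar Ps$ or $\bar P^*s$. Then $\|f_i-\nu_0(f)\|_{\pi_{i,k}}\le\eta$ for all $i\in[l]$, $k\in[M]$.
\end{lem}
\begin{proof}
The function $f=\bar Ps$ lies in the domain of $\sL$, with $\sL f=(P_Ts-s)/T$. Since $f\ge0$, $P_Ts\ge0$ and $\|f\|_p\le\|s\|_p$,
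\[
\sE(f)=\frac{\an{f,s-P_Ts}}T\le\frac{\an{f,s}}T\le\frac{\|s\|_p^2}T\le\frac{\eta^2}D,
\]
and Lemma~\ref{l:chain} applies. If the dynamics are reversible, then $\bar P^*=\bar P$ and we are done.

In general, the same computation for $f=\bar P^*s$ gives $-\an{f,\sL^*f}\le\eta^2/D$, and it remains only to approximate $f$ from the domain of $\sL$. The functions $f^{(n)}=n(n-\sL)^{-1}f$ converge to $f$ in $L^2(p)$ and satisfy $f^{(n)}=f+\frac1n\sL f^{(n)}$. Thus
\[
\sE(f^{(n)})\le-\an{f,\sL f^{(n)}}=-\an{\sL^*f,f^{(n)}}\longrightarrow-\an{\sL^*f,f}.
\]
Apply Lemma~\ref{l:chain} to $f^{(n)}$ and let $n\to\infty$. Its left side is continuous on $L^2(p)$ by \eqref{e:dom}.
\end{proof}

In particular, $h$ is close to the constant $\nu_0(h)$ on every good component. This would be useless if the constant were tiny, that is, if nearly all the mass had escaped into the cross terms. Recurrence rules this out.

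\begin{lem}[Recurrence]\label{l:return}
$\nu_0(h)\ge\frac12$.
\end{lem}
\begin{proof}
Let $(Y_t)$ be the process started from $p$, so that $\mathbb E\,h_0(Y_t)=1$ for all $t$. By Jensen's inequality and $\an{h_0,P_th_0}\ge0$,
\[
1\le\mathbb E\bigg[\Big(\frac1T\int_0^Th_0(Y_t)\,dt\Big)^2\bigg]=\frac2{T^2}\int_0^T(T-t)\an{h_0,P_th_0}\,dt\le2\an{h_0,\bar Ph_0}=2\nu_0(h).\qedhere
\]
\end{proof}

\section{Estimating Partition Functions}\label{s:est}
The next lemma covers all three steps of the algorithm.

\begin{lem}\label{l:est}
Let $i\in[l]$ and $j\in\{i,i+1\}\cap[L]$. Let $u=\pi\sum_kv_kq_{j,k}$, with fixed $v_k\ge0$ not all zero. With probability at least $1-\frac{\delta}{L(L+M)}$ over a batch,
\begin{equation}\label{e:good}
\frac Z\kappa\le\frac1{S(u,i)}\int u\le\kappa Z.
\end{equation}
\end{lem}
\begin{proof}
The distribution $\sigma=u/\int u$ is a convex combination of $\mu_{j,1},\dots,\mu_{j,M}$. By \eqref{e:dom} and Assumption~\ref{a:ladder}(1), when placed on level $i$ it has a density relative to $p$, namely
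\[
s(x,i')=\frac{\sigma(x)}{p(x,i)}\mathbf 1\{i'=i\},\qquad\text{and}\qquad\|s\|_p^2=\int\frac{\sigma^2}{\omega_ip_i}\le\max_k\int\frac{\mu_{j,k}^2}{a\,\mu_{i,k}}\le\frac Ka
\]
by convexity. By \eqref{e:S}, the batch average $\hat s=\frac1N\sum_ns(X_n,I_n)$ equals $Z\,S(u,i)/\int u$. So we must show that $\hat s\in[1/\kappa,\kappa]$. Its mean can be written in two ways, one for each bound:
\[
\mathbb E\hat s=\an{h,s}=\sigma(h_i),\qquad\qquad\mathbb E\hat s=\an{h_0,\bar Ps}=\nu_0(\bar Ps).
\]

\underline{Lower bound.} By Cauchy--Schwarz, Assumption~\ref{a:ladder}(1), and Lemma~\ref{l:flat} applied to $h=\bar P^*h_0$,
\[
|\pi_{j,k}(h_i)-\nu_0(h)|\le\sqrt K\,\|h_i-\nu_0(h)\|_{\pi_{i,k}}\le\sqrt K\,\eta\le\tfrac14.
\]
Lemma~\ref{l:return} and \eqref{e:tilt} now give $\mu_{j,k}(h_i)\ge c\,\pi_{j,k}(h_i)\ge c/4$ for every $k$. Hence $\mathbb E\hat s\ge c/4=2/\kappa$.

\underline{Upper bound.} Let $f=\bar Ps\ge0$. By stationarity, \eqref{e:p}, \eqref{e:tilt} and Lemma~\ref{l:flat},
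\[
1=p(s)=p(f)\ge c\sum_{i',k}b_{i',k}\,\pi_{i',k}(f_{i'})\ge c\,(\nu_0(f)-\eta).
\]
Hence $\mathbb E\hat s\le1/c+\eta\le\kappa/2$.

\underline{Concentration.} By these two bounds, $\hat s\in[1/\kappa,\kappa]$ whenever $|\hat s-\mathbb E\hat s|\le1/\kappa$. By \eqref{e:h}, $\Var(\hat s)\le p(hs^2)/N\le KU/(a^2N)$. Chebyshev's inequality bounds the failure probability by $\kappa^2KU/(a^2N)\le\delta/(L(L+M))$.
\end{proof}

\section{Proof of Main Theorem}\label{s:proof}
\begin{proof}[Proof of Theorem~\ref{t:main}]
Call an estimate $S(u,i)$ \emph{accurate} if it satisfies \eqref{e:good}, where $Z$ refers to the ladder on which its batch was drawn.

\underline{Accurate estimates give balanced ladders.} Consider any ladder built by the algorithm, and suppose all earlier estimates were accurate. We bound the two factors of $b_{i,k}$ in \eqref{e:p}.

For a fixed $i\ge2$, Step 1 and \eqref{e:good} put the numbers $w_{i,k}\bar Z_{i,k}$ within a factor $\kappa^2$ of one another. For $i=1$ they are within a factor $C_1/c$, by Assumption~\ref{a:ladder}(4) and \eqref{e:tilt}. They sum to $Z_i$, so in both cases
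\[
\frac{w_{i,k}\bar Z_{i,k}}{Z_i}\ge\frac1{MC_1\kappa^2}.
\]
Likewise, Step 3 puts the numbers $r_iZ_i$ within a factor $\kappa^2$ of one another, and within a factor $LC_2\kappa^2$ once $r_1$ is rescaled. So after Step 3,
\[
\omega_i\ge\frac1{L^2C_2\kappa^2},
\]
and this also holds for the initial ladder, where $\omega_1=1$. Step 2 appends to such a ladder a level with $r_{l+1}Z_{l+1}\in[Z/\kappa,\kappa Z]$. This divides the old $\omega_i$ by at most $2\kappa$ and gives $\omega_{l+1}\ge1/(2\kappa^2)$. In every case, therefore,
\[
c\,b_{i,k}\ge c\cdot\frac1{2L^2C_2\kappa^3}\cdot\frac1{MC_1\kappa^2}\ge a.
\]

\underline{All estimates are accurate.} Condition on the history before a batch. This fixes the ladder and the functions $u$ for that batch. If all earlier estimates were accurate, the ladder is $a$-balanced, so Lemma~\ref{l:est} applies to each estimate made from the batch. There are at most $(L-1)(M+1+L)\le L(L+M)$ estimates in total. By a union bound over the first batch to give an inaccurate estimate, all of them are accurate with probability at least $1-\delta$. On this event the final ladder is $a$-balanced.

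\underline{The output.} Fix such a final ladder. Since $q_0\equiv1$, we have $p_L=\pi=\sum_k\alpha_k\pi_{L,k}$. Lemma~\ref{l:flat}, averaged over $k$, gives $\|h_L-\nu_0(h)\|_\pi\le\eta$. Hence $\Var_\pi(h_L)\le\eta^2$, and by Lemma~\ref{l:return}, $\pi(h_L)\ge\frac12-\eta\ge\frac14$.

A run ends on level $L$ with probability $\omega_L\pi(h_L)\ge a/4$, so the expected number of runs is at most $4/a$. The output has law $\hat p=h_L\pi/\pi(h_L)$, and
\[
\TV(\hat p,\pi)=\frac{\pi\big(|h_L-\pi(h_L)|\big)}{2\,\pi(h_L)}\le2\eta\le\epsilon.\qedhere
\]
\end{proof}

\end{document}
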